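# The Optimal Plateau of Iterative Pseudo-Labelling: An Information-Theoretic Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In iterative semi-supervised learning (SSL), a linear classifier assigns hard pseudo-labels to a fresh batch of $m$ examples, and its successor is trained on that batch. On the binary Gaussian mixture in dimension $d$ with variance $\sigma^2$, the usual averaging rule quickly reaches a plateau. We ask how much of this is caused by the rule and how much by the pseudo-labels. We optimize over all rotation-equivariant training rules and prove matching upper and lower bounds for $\sigma$ bounded away from zero. From a good initial classifier, the optimal excess risk levels off at order $(d/m)^{3/2}$, below the order $d/m$ of supervised learning on one batch. The plateau is reached within order $\sigma^2\sqrt{m/d}$ iterations. The smallest batch that sustains a good classifier has size of order $d\sigma^{4/3}$, whereas averaging needs order $d\sigma^2$. We also determine how long the plateau can last, up to a constant in the exponent. The converse rests on a Stam-type inequality for the Fisher information lost by pseudo-labelling.

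## 1 Introduction

Unlabelled examples usually cost far less than labelled ones, and pseudo-labelling (Lee, 2013) is among the simplest ways to exploit them. A classifier labels a batch of new examples, a new classifier is trained on the result, and the cycle repeats. He, Yan and Tan (2022) characterized the generalization error of this scheme on the binary Gaussian mixture model (bGMM), when each classifier is the average of the signed examples. They found that it levels off within a few iterations, and they left the population risk for future work.

In their scheme the new classifier never sees the parameters of the old one. Everything learned earlier must pass through $m$ pseudo-labels. The scheme is therefore a chain of estimators joined by a lossy channel, and the chain has limits of its own. If the training rule may be chosen freely, how low is the plateau, when is it reached, and how long does it last?

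### 1.1 Related Works

Three lines of work bear on these questions.

**Self-training on Gaussian mixtures:** Oymak and Gulcu (2020) derived the high-dimensional dynamics of averaging with fresh batches. Takahashi (2022) studied ridge-regularized convex losses by the replica method, and observed that long runs benefit from soft labels and small updates. Frei et al. (2022) analysed gradient steps applied directly to the previous weights. Javanmard et al. (2025) optimized the aggregator in a message-passing scheme on one noisily labelled dataset. Ţifrea et al. (2023) found the minimax rate when all data are available together. None of these works gives a converse over training rules for the fresh-batch, hard-label scheme, and we know of no earlier one.

**Recursive training:** Chazelle and Wang (2016) showed that lengthening the training sessions lets iterated learning preserve a hypothesis. Wu, Yang and Sun (2026) studied denoising and forgetting in self-trained linear regression. Amin et al. (2026) and Wang and Zhang (2026) studied classification when genuine labels keep arriving and old data are retained. In our setting there are no new labels and no archive.

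**Fisher information bounds:** Our converse is closest to that of Feinerman and Korman (2015), who propagated Fisher information along chains of sensors using the inequality of Stam (1959). Their argument needs additive noise with finite Fisher information. Pseudo-labels instead reveal a random polytope that contains the teacher. Barnes, Han and Özgür (2020) bounded the Fisher information that survives quantization in terms of the number of bits, whereas we need the small amount lost by a fine quantizer. Lower bounds for rotation-equivariant learners appear in Ng (2004) and Ghosh et al. (2026).

### 1.2 Contributions

1. Section 3 gives a recursion for the Fisher information of the $t$-th classifier, valid for every equivariant algorithm (Theorem 1).

2. Section 4 shows that $n$ labelled examples followed by $t$ optimally used batches are worth, up to constants,
$$\min\{\,n+tm/\sigma^2,\ m^{3/2}/\sqrt d\,\}$$
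labelled examples, when $d\sigma^2\lesssim n\le m^{3/2}/\sqrt d$ (Theorem 2). A single-pass algorithm attains this value. The critical batch size $d\sigma^{4/3}$ follows.

3. Section 5 shows that every equivariant algorithm eventually loses track of which class is which, and finds the largest possible exponent of the time until this happens (Theorem 3).

## 2 Problem Setup

Let $d\ge2$, and let $\mu\in\mathbb R^d$ be an unknown unit vector. In the bGMM, $Y$ is uniform on $\{\pm1\}$ and $X\mid Y\sim\mathcal N(Y\mu,\sigma^2\mathbf I_d)$. Under the negative log-likelihood loss, the excess population risk of $\theta$ is
$$\mathrm{ex}(\theta)=\frac{|\theta-\mu|^2}{2\sigma^2}.$$

The initial parameter $\theta_0=\mathcal A_0(S_{\rm l})$ is computed from $n\ge1$ labelled examples. In iteration $t\ge1$, fresh features $X_1,\dots,X_m$ receive the pseudo-labels $\hat Y_i=\operatorname{sgn}(\theta_{t-1}\cdot X_i)$. The new parameter is
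$$\theta_t=\mathcal A_t(\hat S_{{\rm u},t}),\qquad \hat S_{{\rm u},t}=\{(X_i,\hat Y_i)\}_{i=1}^m .$$
The rules $\mathcal A_t$ take values in $\mathbb R^d\setminus\{0\}$. They may depend on $t,n,m,d,\sigma$, and each may use its own independent randomness.

We call the algorithm **equivariant** if, for every orthogonal matrix $O$, replacing each input feature $X_i$ by $OX_i$ replaces the law of the output $\theta$ by that of $O\theta$. The rule $\theta_t=\frac1m\sum_i\hat Y_iX_i$ of He, Yan and Tan is equivariant. So are support vector machines, ridge-regularized logistic regression, and gradient descent from an isotropic initialization. We place no limit on computation.

Write $u_t=\theta_t/|\theta_t|$ and $\alpha_t=u_t\cdot\mu$. Let $\Pi_v$ be the orthogonal projection onto $v^\perp$, and let $\varphi,\Phi$ be the standard normal density and distribution function.

Throughout, $m\ge d$ and $\sigma\ge\underline\sigma$, where $\underline\sigma>0$ is arbitrary but fixed. Put $s=1/\sigma$ and $\bar s=1/\underline\sigma$. The positive constants $c,C$, which may change from line to line, and those implicit in $\asymp$ and $\lesssim$, depend only on $\underline\sigma$.

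## 3 General Results

For an equivariant algorithm, $u_t$ has a smooth positive density $f_t(u;\mu)$ on the unit sphere (see Appendix A). Its Fisher information about $\mu$ is
$$I_t=\mathbb E\,|\nabla_\mu\log f_t(u_t;\mu)|^2,$$
with the gradient taken on the sphere. Define
$$I_{\rm u}=m(d-1)s^4(1+s^2),\qquad M=9(1+s^2)m .$$
The quantity $I_{\rm u}$ bounds the Fisher information in one unlabelled batch.

**Theorem 1 (Information lost by pseudo-labelling).** *Every equivariant algorithm satisfies $I_0\le n(d-1)s^2$ and, for $t\ge1$,*
$$I_t\le I_{t-1}+2I_{\rm u}-\frac{I_{t-1}^2}{32\,(I_{t-1}+M^2)}.\tag{1}$$

Appendix A contains the proof. By Stam's inequality, isotropic additive noise of Fisher information $M^2$ destroys at least $I^2/(I+M^2)$ of an amount $I$. Thus (1) says that $m$ pseudo-labels act like noise of Fisher information of order $m^2$, in every dimension.

The pseudo-labels reveal exactly which cell of the arrangement of hyperplanes $X_i^\perp$ contains $u_{t-1}$. We integrate by parts over that cell, against a matrix field with no flux through its boundary. The field is a regularized form of the ellipsoid of Dikin (1967).

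## 4 Main Results on bGMM

### 4.1 An Optimal Iterative SSL Algorithm

The following algorithm uses the pseudo-labels only to recover the teacher. It then improves the teacher using the features alone. Divide all features by $\sigma$, and set
$$R=2\bar s+3,\qquad \gamma=\frac1{1+\bar s^2},\qquad \rho=1-\frac{2\gamma\varphi(\bar s)}{(R+2)^3},\qquad \kappa=\rho^{-1/3}.$$

- **Step 1: Initialize.** Let $\theta_0$ be the normalization of $\sum_{i\le n}Y_iX_i$. Start a counter at $N=\min\{n,m^{3/2}/\sqrt d\}$.

- **Step 2: Decode the teacher.** Split the new batch into three parts of size $\lfloor m/3\rfloor$. Let $a$ be the normalization of $\sum\hat Y_iX_i$ over the first part, and put
$$\mathcal D=\{a+z:\ z\perp a,\ |z|\le R+1\}.$$
Cut the second part into blocks of sizes $b_k=\lceil d\kappa^k\rceil$ for $0\le k<K$, with $K$ maximal. Starting from $v_0=a$, compute
$$v_{k+1}=\operatorname{Proj}_{\mathcal D}\Big(v_k+\frac{\gamma}{b_k}\sum_{i\in\text{block }k}\big(\hat Y_i-\operatorname{sgn}(v_k\cdot X_i)\big)X_i\Big).$$
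Set $v=v_K/|v_K|$, and increase $1/N$ by $d/(\sigma^2m^2)$.

- **Step 3: Refine.** For each complete block of $d$ examples in the third part, increase $N$ by $d/\sigma^2$, and then replace $v$ by the normalization of
$$v+\frac8N\sum_{i\in\text{block}}(v\cdot X_i)\,\Pi_vX_i .$$
Output $\theta_t=v$, and return to Step 2 with the next batch.

The counter is deterministic, so it carries no data between iterations. The algorithm is equivariant and uses $O(md)$ operations per iteration.

Its ingredients are classical. Step 2 is a perceptron, Step 3 is the rule of Oja (1982), and the counter follows a scalar Kalman recursion. Accuracy near $d/m$ for learning halfspaces is also known (Long, 1995; Dasgupta, Kalai and Monteleoni, 2009). We need the further property that the decoder's bias is only of order $(d/m)^2$, so that successive decoding errors add in squares.

### 4.2 Definitions

The results involve a time scale, a sample size and an exponent:
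$$t_*=\sigma^2\sqrt{\frac md},\qquad n_*=\frac{m^{3/2}}{\sqrt d}=\frac{t_*m}{\sigma^2},\qquad E_*=\min\Big\{m,\frac{n_*}{\sigma^2}\Big\}.$$
With $\beta=\min\{1,1/t_*\}\asymp1/t_*$, define the **effective sample sizes**
$$N_t=\min\Big\{n+\frac{tm}{\sigma^2},\ n_*\Big\},\qquad \bar N_t=\min\Big\{n+\frac{tm}{\sigma^2},\ n_*+ne^{-\beta t/64}\Big\}.$$
If $n\le n_*$, then $N_t\le\bar N_t\le2N_t$.

### 4.3 Main Theorem

**Theorem 2.A (Converse).** *For every equivariant algorithm, every $t\ge0$ and every $\varepsilon>0$,*
$$\mathbb P\Big(\mathrm{ex}(\theta_t)\le\varepsilon\min\Big\{\frac1{\sigma^2},\frac d{\bar N_t}\Big\}\Big)\le C\sqrt\varepsilon,\qquad |\mathbb E\alpha_t|\le C\sqrt{\frac{\bar N_t}{d\sigma^2}}.\tag{2}$$

**Theorem 2.B (Achievability).** *There is $C_0=C_0(\underline\sigma)$ with the following property. Suppose $\min\{n,n_*\}\ge C_0d\sigma^2$, and run the algorithm of Section 4.1. For every $t\ge0$ there is an event $\mathcal G_t$, on which $\alpha_0,\dots,\alpha_t\ge1/2$, such that*
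$$\mathbb E\big[\mathrm{ex}(\theta_t)\mathbf 1_{\mathcal G_t}\big]\le\frac{Cd}{N_t},\qquad \mathbb P(\mathcal G_t^c)\le Ce^{-cn/\sigma^2}+C\Big(1+\frac t{t_*}\Big)e^{-cE_*}.\tag{3}$$

The two parts are proved in Appendices B and C. We draw five consequences.

First, the bounds match. After enlarging $C_0$ and decreasing $c$, (3) gives $\mathbb P(\mathcal G_t^c)\le1/4$ for $t\le t_*e^{cE_*}$. For such $t$, and for $C_0d\sigma^2\le n\le n_*$,
$$\boxed{\ \inf_{\text{equivariant algorithms}}\operatorname{median}\,\mathrm{ex}(\theta_t)\ \asymp\ \frac{d}{n+tm/\sigma^2}+\Big(\frac dm\Big)^{3/2}.\ }\tag{4}$$
The first term is the rate for an estimator that holds all $n+tm$ examples at once (cf. Ţifrea et al., 2023). So iterating costs only a constant factor up to time $t_*$, and later batches bring no improvement in order. Informally, $t$ decodings add squared error $t(d/m)^2$, while $t$ batches locate $\mu$ to squared error $d\sigma^4/(tm)$. These balance at $t=t_*$.

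Second, the critical batch size has order $d\sigma^{4/3}$, because $n_*/(d\sigma^2)=(m/(d\sigma^{4/3}))^{3/2}$. Above a constant multiple of this size, Theorem 2.B sustains a good initial classifier. If instead $m\le\varepsilon d\sigma^{4/3}$, then (2) forces $|\mathbb E\alpha_t|\le C\varepsilon^{3/4}$ once $t\ge Ct_*\log(2+n/n_*)$.

Third, averaging is suboptimal in both respects. Put $p=(2\Phi(\alpha/\sigma)-1)/\alpha$ and $b=2\sigma\varphi(\alpha/\sigma)$. Oymak and Gulcu (2020) show that as $d\to\infty$ with $d/m$ fixed, one averaging step maps $\alpha$ to
$$\frac{\alpha(p+b)}{\sqrt{\alpha^2(p+b)^2+(1-\alpha^2)b^2+\sigma^2d/m}}.$$
For $d/m=0$ this is the correlation evolution function $F_\sigma$ of He, Yan and Tan. A positive fixed point satisfies $(1-\alpha^2)(p^2+2pb)=\sigma^2d/m$, and $p^2+2pb\le\frac2\pi(2+\sigma^{-2})$. Such a fixed point therefore requires $m\gtrsim d\sigma^2$. Its excess risk is $\gtrsim d/m$, however the parameter is rescaled.

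Fourth, within this scheme pseudo-labels are more useful than true labels. With true labels, each iteration would be a supervised problem with $m$ examples. By (2) at $t=0$, its median excess risk would be $\gtrsim\min\{\sigma^{-2},d/m\}$. Pseudo-labels do better because they carry information from earlier batches.

Fifth, He, Yan and Tan observed that pseudo-labelling worsens the generalization error once $n$ is large, and asked for a precise account. For the population risk, the corresponding crossover is at $n\asymp n_*$. If $d\sigma^2\ll n\ll n_*$, iterating improves on the supervised rate $d/n$. If $n\gg\max\{n_*,d\sigma^2\}$, every equivariant algorithm is worse than that rate after $Ct_*\log(n/n_*)$ iterations.

## 5 The Lifetime of the Plateau

The unlabelled distribution is the same for $\mu$ and $-\mu$, so only the pseudo-labels record which cluster is positive. Let
$$T=\min\{t:\alpha_t\le0\}$$
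be the first time the classifier is no better than a coin toss. The next theorem shows that the horizon in (4) has the right exponent.

**Theorem 3 (Optimal lifetime).** *If $n_*\ge d\sigma^2$, every equivariant algorithm satisfies*
$$\mathbb ET\le Ct_*e^{CE_*}.$$
*If $\min\{n,n_*\}\ge C_0d\sigma^2$, the algorithm of Section 4.1 satisfies $\mathbb P(T>t_*e^{cE_*})\ge3/4$.*

Appendix D gives the proof. The optimal exponent has two regimes. It has order $m^{3/2}/(\sigma^2\sqrt d)$ for $d\sigma^{4/3}\lesssim m\le d\sigma^4$. For $m\ge d\sigma^4$ it has order $m$, with no further dependence on the overlap of the classes.

## 6 Concluding Remarks and Future Work

We have found the level, onset and duration of the plateau of optimal iterative pseudo-labelling on the bGMM. A plateau is unavoidable for equivariant rules, but it lies below that of averaging by a factor of order at least $\sqrt{m/d}$.

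Three questions remain. First, our constants are not sharp, and they deteriorate as $\underline\sigma\to0$. Second, Theorem 2.B assumes that $\sigma$ is known and that $n\gtrsim d\sigma^2$, so it leaves open the transient from a nearly uninformative classifier. Third, the converse concerns equivariant rules that see only the current hard-labelled batch. Soft labels, inherited weights, reused labelled data and a preferred coordinate system each give the chain another way to store information, and each needs its own analysis.

# Appendices

All features are divided by $\sigma$, so that $X\mid Y\sim\mathcal N(sY\mu,\mathbf I_d)$. Let $\mathbb P_\circ$ be the law obtained by setting $s=0$ while keeping the same algorithm. Relative to $\mathbb P_\circ$, a labelled example has likelihood ratio $e^{-s^2/2}e^{sY\mu\cdot X}$, and an unlabelled one has $e^{-s^2/2}\cosh(s\mu\cdot X)$.

## A Proof of Theorem 1

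Gradients and divergences are taken on the unit sphere.

**1. Regularity and scores.** Let $L_\mu$ be the likelihood ratio of all data up to iteration $t$. Under $\mathbb P_\circ$, the joint law of the data and $u_t$ is orthogonally invariant. Hence $u_t$ is uniform, and the conditional laws of the data given $u_t=u$ can be chosen equivariantly in $u$. Therefore
$$f_t(u;\mu)=\mathbb E_\circ[L_\mu\mid u_t=u],\qquad f_t(Ou;O\mu)=f_t(u;\mu).$$
Each $\mu$-derivative of $L_\mu$ is dominated by an integrable function of the feature norms, whose conditional law does not depend on $u$. So $f_t$ is positive and smooth in $\mu$. By invariance it is also smooth in $u$, and it depends only on $u\cdot\mu$.

Fix $t\ge1$, and write $u=u_{t-1}$, $f=f_{t-1}$, $I=I_{t-1}$ and $g=\nabla_u\log f$. Let $A$ range over a basis of the antisymmetric matrices that is orthonormal for $\frac12\operatorname{tr}(A^\top A')$. Then $\sum_A(Av)(Av)^\top=\Pi_v$ for every unit vector $v$. Differentiating the invariance gives
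$$S_A:=A\mu\cdot\nabla_\mu\log f=-Au\cdot g,\qquad I=\sum_A\mathbb ES_A^2=\mathbb E|g|^2 .$$

**2. Chain rule.** The new features $X_1,\dots,X_m$ are independent of $u$. Their scores are $U_A=s\sum_i\tanh(s\mu\cdot X_i)\,A\mu\cdot X_i$, and
$$\sum_A\mathbb EU_A^2=m(d-1)s^2\,\mathbb E\tanh^2(s\mu\cdot X)\le I_{\rm u}.$$
Let $\hat S$ be the pseudo-labelled batch and $\bar S_A=\mathbb E[S_A\mid\hat S]$. The score of $u_t$ is $\mathbb E[\bar S_A+U_A\mid u_t]$, and $\mathbb E[\bar S_AU_A]=\mathbb E[S_AU_A]=0$. Thus
$$I_t\le I+I_{\rm u}-\mathcal L,\qquad \mathcal L:=\sum_A\mathbb E(S_A-\bar S_A)^2 .\tag{5}$$
Likewise, $I_0$ is at most the information $n(d-1)s^2$ in the labelled sample.

**3. A field with no flux.** Put $\lambda=64(1+s^2)^2m^2/(d-1)$. Let $B$ have columns $a_i/\sqrt\lambda$, where $a_i=\Pi_uX_i/(u\cdot X_i)$. On the tangent space $u^\perp$ define
$$P=(\mathrm{Id}+BB^\top)^{-1}=\mathrm{Id}-V(\lambda\Delta^2+V^\top V)^{-1}V^\top,$$
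where $V$ has columns $\Pi_uX_i$ and $\Delta=\operatorname{diag}(u\cdot X_i)$.

Almost surely, any $d$ of the features are linearly independent. Then $\lambda\Delta^2+V^\top V$ is invertible for every $u$, so the second formula defines a smooth field on the whole sphere, with $0\preceq P\preceq\mathrm{Id}$. The identity $PV=V(\lambda\Delta^2+V^\top V)^{-1}\lambda\Delta^2$ shows that $PX_i=0$ wherever $u\cdot X_i=0$.

Define
$$W_A=-\frac{\operatorname{div}(fPAu)}f=-Au\cdot(Pg+\operatorname{div}P).$$
The second equality holds because $P$ is symmetric and the covariant derivative of $u\mapsto Au$ is antisymmetric. Given $\hat S$, the vector $u$ has density proportional to $f$ on one cell of the arrangement. The field $fPAu$ has zero normal component on each facet of that cell. The divergence theorem gives
$$\mathbb E[W_A\mid\hat S]=0.\tag{6}$$

**4. Three estimates.** Let $\bar P(u)$ be the expectation of $P$ over the features.

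*(a) $|\operatorname{div}P|\le M$.* Off the hyperplanes, $\nabla_ha_i=-h-(a_i\cdot h)a_i$ for tangent $h$. Put $\ell_i=a_i^\top Pa_i/\lambda$. Differentiating the inverse gives
$$\operatorname{div}P=2\sqrt\lambda\,PB\ell+\lambda^{-1/2}\big(P+(\operatorname{tr}P)\,\mathrm{Id}\big)PB\mathbf 1 .$$
We have $\|PB\|\le1/2$, $0\le\ell_i\le1$ and $\sum_i\ell_i=\operatorname{tr}(\mathrm{Id}-P)\le d-1$. Since $m\ge d$,
$$|\operatorname{div}P|\le\sqrt{\lambda(d-1)}+\tfrac d2\sqrt{m/\lambda}\le M.$$

*(b) $g^\top\bar Pg\ge|g|^2/2$.* For $u\ne\pm\mu$, the vector $g$ is parallel to $e=\Pi_u\mu/|\Pi_u\mu|$. Take an orthonormal tangent basis that starts with $e$. In it, $V$ has a first row $\xi^\top$, and its other rows form a standard Gaussian matrix $G$ independent of $(\xi,\Delta)$. Put $\psi(x)=x/(1+x)$ and $Q=(\lambda\Delta^2+G^\top G)^{-1}$. The Sherman–Morrison formula gives
$$1-e^\top Pe=\psi(\xi^\top Q\xi).$$
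Given $(\Delta^2,G)$, the $\xi_i$ are independent and symmetric, with second moments at most $1+s^2$. Indeed, $X_i$ has a symmetric law, and $\xi_i$ is independent of $u\cdot X_i$ given the true label. By concavity,
$$\mathbb E\psi(\xi^\top Q\xi)\le(1+s^2)\,\mathbb E\psi(\operatorname{tr}Q).$$

Now replace $\xi$ by an independent standard Gaussian vector $\xi'$. Mark the resulting quantities by primes, and put $Z=\xi'^\top Q\xi'$. Given $Q$, we have $\mathbb EZ=\operatorname{tr}Q$ and $\mathbb EZ^2\le3(\operatorname{tr}Q)^2$. By Cauchy–Schwarz, still given $Q$,
$$\mathbb E\psi(Z)\ge\frac{(\mathbb EZ)^2}{\mathbb E[Z+Z^2]}\ge\frac{\psi(\operatorname{tr}Q)}3 .$$
The law of $P'$ is invariant under rotations of $u^\perp$, so unconditionally $\mathbb E\psi(Z)=\sum_i\mathbb E\ell_i'/(d-1)$. Moreover $\ell'_i\le\psi(|a_i'|^2/\lambda)$, and the density of $u\cdot X_i$ is at most $1/\sqrt{2\pi}$. Hence
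$$\mathbb E\ell_i'\le\frac1{\sqrt{2\pi}}\,\mathbb E\int_{\mathbb R}\frac{|V_i'|^2}{|V_i'|^2+\lambda x^2}\,dx\le\sqrt{\frac{\pi(d-1)}{2\lambda}}.$$
Altogether, $1-e^\top\bar Pe\le\frac38\sqrt{\pi/2}<\frac12$.

*(c) $|\operatorname{div}\bar P|\le\sqrt{I_{\rm u}}$.* We have $O^\top\bar P(Ou;\mu)O=\bar P(u;O^\top\mu)$. Since $P$ is bounded, the right side is smooth in $O$, so $\bar P$ is smooth. For a unit tangent vector $h$, put $A_h=hu^\top-uh^\top$. The rotation $e^{rA_h}$ is parallel transport along the geodesic in direction $h$. Differentiating at $r=0$ gives $\nabla_h\bar P=-\mathbb E_X[U_{A_h}P]$. Summing over an orthonormal tangent basis,
$$\operatorname{div}\bar P=-\mathbb E_X\Big[P\sum_hU_{A_h}h\Big].$$
The matrices $A_h$ are orthonormal and $\|P\|\le1$, which proves the claim.

**5. Conclusion.** Integration by parts over the sphere and Fubini's theorem give
$$\mathbb E[g\cdot\operatorname{div}P]=-\int\operatorname{tr}(\bar P\,\nabla^2f)=\mathbb E[g\cdot\operatorname{div}\bar P].$$
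Using (b) and (c), then (6), and then (a), we obtain
$$\frac I2-\sqrt{I\,I_{\rm u}}\le\sum_A\mathbb E[S_AW_A]=\sum_A\mathbb E[(S_A-\bar S_A)W_A]\le\sqrt{\mathcal L}\,(\sqrt I+M).$$
If $I\ge16I_{\rm u}$, this yields $\mathcal L\ge I^2/(32(I+M^2))$. Otherwise $I^2/(32(I+M^2))\le I/32\le I_{\rm u}$. In both cases (5) implies (1). ∎

## B Proof of Theorem 2.A

Dropping the last term of (1) gives $I_t\le Cds^2(n+tms^2)$.

Next, $I^2/(I+M^2)\ge(\beta I-\beta^2M^2)/2$ for all $I\ge0$, as one checks separately for $I\ge M^2$ and $I<M^2$. Substituting in (1) and iterating,
$$I_t\le e^{-\beta t/64}I_0+\frac{128I_{\rm u}}\beta+\beta M^2\le Cds^2\big(ne^{-\beta t/64}+n_*\big).$$
Hence
$$I_t\le Cd\bar N_t/\sigma^2.\tag{7}$$

For any smooth tangent field $F$ with $|F|\le1$, integration by parts gives $|\mathbb E\operatorname{div}F(u_t)|\le\sqrt{I_t}$. Put $\alpha=u\cdot\mu$ and $w=\Pi_u\mu$. Then $\nabla\alpha=w$ and $\operatorname{div}w=-(d-1)\alpha$. Taking $F=w$ and using (7) proves the second bound in (2).

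For $0<r\le1/2$, take $F=\alpha w/\sqrt{r^2+|w|^2}$. Then
$$-\operatorname{div}F=\alpha^2\,\frac{(d-1)r^2+(d-2)|w|^2}{(r^2+|w|^2)^{3/2}}-\frac{|w|^2}{\sqrt{r^2+|w|^2}}\ \ge\ \frac{d-1}{4r}\mathbf 1\{|w|\le r\}-1 .$$
It follows that
$$\mathbb P\big(|\Pi_{u_t}\mu|\le r\big)\le\frac{4r(1+\sqrt{I_t})}{d-1}.$$
Finally, $\mathrm{ex}(\theta_t)\ge|\Pi_{u_t}\mu|^2/(2\sigma^2)$. For $\varepsilon\le1/8$, choose $r^2=2\varepsilon\min\{1,d\sigma^2/\bar N_t\}$ and apply (7). For larger $\varepsilon$ the claim is trivial. ∎

## C Proof of Theorem 2.B

Taking $C_0$ large makes $m/d$ and $t_*$ as large as needed. For a unit vector $v$, put $D(v)=1-v\cdot\mu=\sigma^2\mathrm{ex}(v)$. Let $\omega(x)=\min\{x,x^2\}$ for $x\ge0$, and note that $\omega(x+y)\le4\omega(x)+4\omega(y)$.

### C.1 Exponential moments

**Lemma 4.**

*(i) If $\xi\in\mathbb R^d$ satisfies $\log\mathbb Ee^{\vartheta\cdot\xi}\le\nu|\vartheta|^2$ for $|\vartheta|\le2x$, then $\mathbb Ee^{x|\xi|}\le5^de^{4\nu x^2}$.*

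*(ii) If $U\ge0$ and $\mathbb Ee^{bU}\le e^L$ with $L\ge1$, then for $0\le x\le b/8$,*
$$\log\mathbb Ee^{xU}\le xL/b,\qquad \log\mathbb Ee^{x\omega(U)}\le Cx(L/b)^2 .$$

*Proof.* For (i), take a $1/2$-net of the unit sphere with at most $5^d$ points, and use $|\xi|\le2\max_hh\cdot\xi$ over the net.

The first bound in (ii) is Jensen's inequality. For the second, put $Z=(bU-L)_+$. Then $\mathbb Ee^Z\le2$ and $\omega(U)\le4(L/b)^2+4\omega(Z/b)$. Since $e^y\le1+ye^y$,
$$\mathbb Ee^{4x\omega(Z/b)}\le1+4xb^{-2}\,\mathbb E[Z^2e^{Z/2}]\le1+Cx/b^2.\qquad∎$$

### C.2 Decoding

**Lemma 5.** *Let $v$ be the output of Step 2 when the teacher is a fixed unit vector $u$. For $0\le x\le cm$,*
$$\log\mathbb Ee^{xD(v)}\le\Big(1+\frac{Cxd}{m^2}\Big)xD(u)+\frac{Cxd^2}{m^2}.$$

*Proof.* For $y\ne0$ put $\bar y=y/|y|$ and $\Gamma(y)=\mathbb E[\operatorname{sgn}(y\cdot X)X]$. Gaussian integration gives $\Gamma$ and its Jacobian:
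$$\Gamma(y)=s\big(2\Phi(s\bar y\cdot\mu)-1\big)\mu+2\varphi(s\bar y\cdot\mu)\bar y,$$
$$\Gamma'(y)=\frac{2\varphi(s\bar y\cdot\mu)}{|y|}\,\Pi_y(\mathbf I_d+s^2\mu\mu^\top)\Pi_y .$$

**Initialization.** The vector $\hat YX$ has mean $\Gamma(u)$ and is $C$-sub-Gaussian in every direction. By a net argument, its average over the first part lies within $1/4$ of $\Gamma(u)$, except with probability $e^{-c_1m}$. We have $u\cdot\Gamma(u)=\mathbb E|u\cdot X|>3/4$ and $|\Gamma(u)|\le\bar s+1$. On the good event, therefore, $a\cdot u\ge1/R$.

Condition on such an $a$. The point $u^*=u/(a\cdot u)$ lies in $\mathcal D$, at distance at least $1$ from its relative boundary.

**The error recursion.** For $y\in\mathcal D$ we have $1\le|y|\le R+2$. For $h\perp a$ we also have $|\Pi_yh|\ge|h|/|y|$. Thus $\mathrm{Id}-\gamma\Pi_a\Gamma'(y)$, acting on $a^\perp$, has norm at most $\rho$. It is $C$-Lipschitz in $y\in\mathcal D$. Let $H$ be its value at $u^*$.

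Put $\delta_k=v_k-u^*$, $y_0=\delta_0$, and
$$y_{k+1}=\delta_k-\gamma\Pi_a\big(\Gamma(v_k)-\Gamma(u^*)\big)+\xi_k ,$$
where $\xi_k$ is the centred update of block $k$, projected onto $a^\perp$. Then $v_{k+1}=\operatorname{Proj}_{\mathcal D}(u^*+y_{k+1})$. The projection moves this point by at most $|y_{k+1}|$, and does not move it when $|y_{k+1}|\le1$. Also $|\delta_k|\le\min\{|y_k|,C\}$, so $|\delta_k|^2\le C\omega(|y_k|)$. Consequently
$$|y_{k+1}|\le\rho|y_k|+|\xi_k|,\tag{8}$$
$$\delta_{k+1}=H\delta_k+\xi_k+r_k,\qquad |r_k|\le C\omega(|y_k|)+\omega(|y_{k+1}|).\tag{9}$$

**The noise.** The vector $\zeta=(\operatorname{sgn}(u\cdot X)-\operatorname{sgn}(v_k\cdot X))X$ vanishes outside a double wedge of angle at most $\pi|\delta_k|/2$. For $|\vartheta|\le1$, the projection of $X$ onto $\operatorname{span}(u,v_k,\vartheta)$ has density at most $Ce^{-|z|^2/4}$. Integrating this radial bound over the wedge gives
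$$\mathbb E\big[(\vartheta\cdot\zeta)^2e^{|\vartheta\cdot\zeta|}\big]\le C|\vartheta|^2|\delta_k|.$$
Using $e^z\le1+z+z^2e^{|z|}$ and independence within the block, we get
$$\log\mathbb E[e^{\vartheta\cdot\xi_k}\mid\text{past}]\le C|\vartheta|^2|y_k|/b_k\qquad(|\vartheta|\le b_k).\tag{10}$$

**Size of the error.** Set $x_k=c_2d\kappa^k$. By (8), (10) and Lemma 4(i),
$$\mathbb E\big[e^{x_{k+1}|y_{k+1}|}\mid\text{past}\big]\le5^d\exp\big((\kappa^{-2}+Cc_2\kappa^2)\,x_k|y_k|\big).$$
Choose $c_2$ so small that the coefficient in parentheses is at most $1/\kappa$. Jensen's inequality and induction give
$$\mathbb Ee^{x_k|y_k|}\le e^{Cd}\qquad(0\le k\le K).\tag{11}$$

**Effect on $D$.** Apply Taylor's theorem to $y\mapsto D(\bar y)$ on $\mathcal D$. This gives $D(v)-D(u)\le h\cdot\delta_K+C|\delta_K|^2$ for a fixed $h\perp a$ with $|h|^2\le\min\{1,2D(u)\}$. Unrolling (9),
$$x\big(D(v)-D(u)\big)\le\sum_{k<K}\vartheta_k\cdot\xi_k+Cx\rho^K+Cx\sum_{k\le K}\rho^{K-k}\omega(|y_k|),$$
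where the vectors $\vartheta_k=xH^{K-1-k}h$ are deterministic.

Write $j=K-k$. Since $d\kappa^K\asymp m$, we have $b_k\asymp x_k\asymp m\kappa^{-j}$ and $\rho^K\le C(d/m)^3$. In particular $2|\vartheta_k|\le b_k$ for $x\le cm$. By (10),
$$\mathbb E\exp\sum_{k<K}\big(2\vartheta_k\cdot\xi_k-4C|\vartheta_k|^2|y_k|/b_k\big)\le1 .$$
Cauchy–Schwarz now yields
$$\mathbb Ee^{x(D(v)-D(u))}\le e^{Cx\rho^K}\Big(\mathbb E\exp\sum_{k\le K}\Big[\frac{Cx^2|h|^2\kappa^{-5j}}m|y_k|+Cx\kappa^{-3j}\omega(|y_k|)\Big]\Big)^{1/2}.$$
Apply Hölder's inequality, giving each of the two terms of index $k$ the exponent $C\kappa^j$. For $x\le cm$, all resulting coefficients are at most $x_k/8$. By (11) and Lemma 4(ii), the logarithm of the right side is at most
$$Cx\rho^K+C\sum_{j\ge0}\Big(\frac{x^2|h|^2d}{m^2}\kappa^{-4j}+\frac{xd^2}{m^2}\kappa^{-j}\Big)\le\frac{Cx^2dD(u)}{m^2}+\frac{Cxd^2}{m^2}.$$

When the initialization fails, we still have $D(v)-D(u)\le2$. That event adds at most $e^{-c_1m}(e^{2x}-1)\le Cx/m^2$ to the last bound. ∎

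### C.3 Refinement

**Lemma 6.** *Let one update of Step 3 send $v$ to $v'$, with updated counter $N\ge256d/\sigma^2$. If $D(v)\le1/2$ and $0\le x\le cN/\sigma^2$, then*
$$\log\mathbb Ee^{xD(v')}\le\Big(1-\frac{2d}{\sigma^2N}\Big)xD(v)+\frac{Cxd^2}{N^2}.$$

*Proof.* Put $\alpha=v\cdot\mu$, $w=\Pi_v\mu$ and $\eta=8d/(\sigma^2N)\le1/32$. The increment is $z=\eta\alpha w+\xi$, where $z\perp v$ and $\xi$ is centred. Products of sub-Gaussian variables are sub-exponential (Vershynin, 2018, Section 2.7), so
$$\log\mathbb Ee^{\vartheta\cdot\xi}\le Cd|\vartheta|^2/N^2\qquad(|\vartheta|\le cN).$$
Lemma 4 then gives $\log\mathbb Ee^{8x\omega(|\xi|)}\le Cxd^2/N^2$.

Since $v'\cdot\mu\le1$,
$$\alpha+w\cdot z=(v'\cdot\mu)\sqrt{1+|z|^2}\le v'\cdot\mu+\omega(|z|).$$
Using $\alpha\ge1/2$ and $\frac32D(v)\le|w|^2\le2D(v)$, we obtain
$$D(v')\le(1-\eta/2)D(v)-w\cdot\xi+4\omega(|\xi|).$$
By Cauchy–Schwarz,
$$\log\mathbb Ee^{xD(v')}\le\big(1-\eta/2+Cxd/N^2\big)xD(v)+Cxd^2/N^2 .$$
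In the stated range of $x$ we have $Cxd/N^2\le\eta/4$. ∎

### C.4 Combining the iterations

**The counter.** Step 3 raises $N$ by an amount between $m/(4\sigma^2)$ and $m/(3\sigma^2)$. Step 2 lowers it by $N^2/(N+t_*n_*)$. This loss is at least $m/(2\sigma^2)$ at $N=n_*$, and at most $m/(16\sigma^2)$ for $N\le n_*/4$. The combined map is increasing in $N$. By induction, the counter at the end of iteration $t$ lies in $[N_t/6,N_t]$. Step 2 at most halves it, so the counter is always at least $1/12$ of its running maximum.

**A Lyapunov function.** Call each execution of Step 2, and each single update of Step 3, a *move*. Let $\nu_k$ and $D_k$ be the values of the counter and of $D$ after $k$ moves. Let $\iota$ be the first $k$ with $D_k>1/2$, and put $\tilde D_k=D_k\mathbf 1\{k\le\iota\}$.

Consider an initial segment of moves on which the counter is at most $\Lambda$. For a small constant $c_3$ and a large constant $C_1$, set
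$$\chi=c_3\min\{\sigma^{-2},m/\Lambda\},\qquad V_k=e^{\chi\nu_k\tilde D_k},\qquad \bar V=e^{C_1\chi d\sigma^2}.$$
Let $\beta_k=d/(\sigma^2\nu_{k-1})$ for a refinement move. For a decoding move, define $\beta_k$ by
$$2\beta_k=1-\nu_k/\nu_{k-1}=\nu_kd/(\sigma^2m^2).$$
We claim that
$$\mathbb E[V_k\mid\text{past}]\le V_{k-1}^{1-\beta_k}\bar V^{\beta_k}\le(1-\beta_k)V_{k-1}+\beta_k\bar V.\tag{12}$$
If $\iota<k$, then $V_k=1$ and the claim is trivial. Otherwise apply Lemma 5 or Lemma 6 with $x=\chi\nu_k$. For refinement, the coefficient of $D_{k-1}$ is $\chi(\nu_k-2d/\sigma^2)=(1-\beta_k)\chi\nu_{k-1}$. For decoding, it is at most $(1+\beta_k)\chi\nu_k\le(1-\beta_k)\chi\nu_{k-1}$. In both cases the additive term is at most $C_1\beta_k\chi d\sigma^2$. This proves (12).

Initially $D_0\le2\sigma^2|G|^2/n$ for a standard Gaussian vector $G\in\mathbb R^d$, so $\mathbb EV_0\le\bar V$. Hence $\mathbb EV_k\le\bar V$ throughout the segment, and Jensen's inequality gives
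$$\mathbb E\tilde D_k\le C_1d\sigma^2/\nu_k.$$
Let $\mathcal G_t$ be the event that $\iota$ has not occurred by the end of iteration $t$. The first bound in (3) follows.

**The failure probability.** Divide the indices $k$ up to the end of iteration $t$ into epochs. In epoch $j\ge0$, the running maximum of the counter lies in $[\Lambda_j/2,\Lambda_j)$, where $\Lambda_j=2^{j+1}\nu_0\le2n_*$. Within this epoch $\nu_k\ge\Lambda_j/24$. Let $B_j$ be the sum of its $\beta_k$.

Take $\Lambda=\Lambda_j$. By (12), the process $V_k+\bar V\sum_{i>k}\beta_i$, with both indices restricted to the epoch, is a nonnegative supermartingale. Its maximal inequality gives
$$\mathbb P(\iota\in\text{epoch }j)\le(1+B_j)\bar Ve^{-\chi\Lambda_j/48}\le(1+B_j)\,e^{-c\min\{\Lambda_j/\sigma^2,\,m\}},\tag{13}$$
where we used $\Lambda_j\ge C_0d\sigma^2$ and took $C_0\ge96C_1$.

One iteration has at most $\min\{m,\Lambda_j\sigma^2\}/d$ refinement moves in the epoch, each with $\beta_k\le Cd/(\sigma^2\Lambda_j)$. A decoding move in the epoch has $\beta_k\le\min\{1,\Lambda_j/(t_*n_*)\}$. So one iteration contributes at most $C\min\{1,m/(\sigma^2\Lambda_j)\}$ to $B_j$. There are two cases.

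- If $\Lambda_j\le n_*/6$, then $\nu_0=n$, and the epoch ends by iteration $1+6\Lambda_j\sigma^2/m$. Hence $B_j\le C$. There are at most $C\log m$ such epochs, and their contributions to (13) sum to at most $Ce^{-cn/\sigma^2}+Ce^{-cm}$.

- At most four epochs have $\Lambda_j>n_*/6$. Each has $B_j\le Ct/t_*$, and so contributes at most $C(1+t/t_*)e^{-cE_*}$.

Adding these contributions proves the second bound in (3). ∎

## D Proof of Theorem 3

The second assertion follows from (3), as noted before (4). For the first, it suffices to find $k\le Ct_*$ such that, from any time and state, the chain reaches $\{\alpha\le0\}$ within $k$ iterations with probability at least $e^{-CE_*}$.

**1. Removing the signal.** The inequality $1/\cosh x\le1-x^2/2+x^4/4$ gives
$$\mathbb E_\circ\big[e^{s^2/2}/\cosh(s\mu\cdot X)\big]\le e^{s^4}.$$
By Cauchy–Schwarz, any event $F$ concerning $k$ iterations from a fixed state satisfies
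$$\mathbb P(F)\ge e^{-s^4km}\,\mathbb P_\circ(F)^2.\tag{14}$$

**2. An isotropic walk.** Let $\Theta_t$ be the angle between $u_{t-1}$ and $u_t$. Under $\mathbb P_\circ$, equivariance makes its law independent of $u_{t-1}$, and makes the direction of the step uniform given $\Theta_t$. Identify each tangent space with $\mathbb R^{d-1}$ so that the first axis points away from $\mu$, choosing arbitrarily at $\pm\mu$. The steps become independent, orthogonally invariant vectors $Z_t$ with $|Z_t|=\Theta_t$.

The angle to $\mu$ is geodesically convex on the hemisphere $\{\alpha>0\}$. While the walk stays there, step $t$ therefore increases this angle by at least the first coordinate $Z_{t,1}$. So the walk has left the hemisphere whenever
$$\sum_tZ_{t,1}\ge\pi/2.\tag{15}$$
We also use that a uniform unit vector in $\mathbb R^{d-1}$ has first coordinate at least $1/2$ with probability at least $e^{-Cd}$.

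**3. The case $E_*=m$.** Under $\mathbb P_\circ$, two orthogonal teachers label a batch identically with probability $2^{-m}$. Their common successor then makes an angle of at least $\pi/4$ with one of them. Hence $\mathbb P_\circ(\Theta_t\ge\pi/4)\ge2^{-m-1}$. With $k=4$, the event (15) has $\mathbb P_\circ$-probability at least $e^{-Cm}$. Inequality (14) completes this case.

**4. The case $E_*=n_*/\sigma^2<m$.** We use the counting argument familiar from lower bounds for halfspaces (cf. Long, 1995). The $m$ hyperplanes cut the sphere into at most
$$2\sum_{i<d}\binom{m-1}i\le2\Big(\frac{em}{d-1}\Big)^{d-1}$$
cells (Cover, 1965). Given the features and the rule's randomness, the output depends only on the teacher's cell. A cap of angular radius $\phi\le\pi/2$ has normalized measure at most $\phi^{d-1}/2$. Averaging over a uniform teacher gives
$$\mathbb P_\circ(\Theta_t\ge\phi)\ge\frac12\qquad\text{for }\phi=\frac{d-1}{2em}.$$

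Set
$$q=\lceil E_*/d\rceil,\qquad r=\big\lceil(2\pi/(q\phi))^2\big\rceil,\qquad k=2qr.$$
Since $d\le E_*<m$, we have $q\phi\le1$, and so $k\le Cm^2/(dE_*)=Ct_*$.

With probability at least $1/2$, at least $qr$ of the $k$ steps have length at least $\phi$. Condition on such lengths, and form $q$ disjoint groups of $r$ long steps. The sum $U$ of one group is orthogonally invariant. It satisfies $\mathbb E|U|^2\ge r\phi^2$ and $\mathbb E|U|^4\le3(\mathbb E|U|^2)^2$. By the Paley–Zygmund inequality, $|U|\ge\phi\sqrt r/2$ with probability at least $3/16$. Hence $U_1\ge\phi\sqrt r/4\ge\pi/(2q)$ with probability at least $e^{-Cd}$.

The groups are independent, and the remaining steps contribute a nonnegative first coordinate with probability at least $1/2$. So (15) has $\mathbb P_\circ$-probability at least $e^{-Cdq}\ge e^{-CE_*}$. Finally, $s^4km\le Cs^4t_*m=CE_*$, and (14) completes the proof. ∎

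## References

- K. Amin, A. Bie, W. Kong, U. Syed and S. Vassilvitskii. Learning from synthetic data: Limitations of ERM. *ALT*, 2026.
- L. P. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.
- B. Chazelle and C. Wang. Self-sustaining iterated learning. arXiv:1609.03960, 2016.
- T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 1965.
- S. Dasgupta, A. T. Kalai and C. Monteleoni. Analysis of perceptron-based active learning. *JMLR*, 2009.
- I. I. Dikin. Iterative solution of problems of linear and quadratic programming. *Doklady Akademii Nauk SSSR*, 1967.
- O. Feinerman and A. Korman. Clock synchronization and distributed estimation in highly dynamic networks: An information theoretic approach. arXiv:1504.08247, 2015.
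- S. Frei, D. Zou, Z. Chen and Q. Gu. Self-training converts weak learners to strong learners in mixture models. *AISTATS*, 2022.
- A. Ghosh, B. Yu, M. Warmuth and P. Bartlett. Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967, 2026.
- H. He, H. Yan and V. Y. F. Tan. Information-theoretic characterization of the generalization error for iterative semi-supervised learning. *JMLR*, 2022. arXiv:2110.00926.
- A. Javanmard, R. Das, A. Epasto and V. Mirrokni. Self-boost via optimal retraining: An analysis via approximate message passing. arXiv:2505.15195, 2025.
- D.-H. Lee. Pseudo-label: The simple and efficient semi-supervised learning method for deep neural networks. *ICML Workshop on Challenges in Representation Learning*, 2013.
- P. M. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Trans. Neural Networks*, 1995.
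- A. Y. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.
- E. Oja. Simplified neuron model as a principal component analyzer. *J. Mathematical Biology*, 1982.
- S. Oymak and T. C. Gulcu. Statistical and algorithmic insights for semi-supervised learning with self-training. arXiv:2006.11006, 2020.
- A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 1959.
- T. Takahashi. The role of pseudo-labels in self-training linear classifiers on high-dimensional Gaussian mixture data. arXiv:2205.07739, 2022.
- A. Ţifrea, G. Yüce, A. Sanyal and F. Yang. Can semi-supervised learning use all the data effectively? A lower bound perspective. *NeurIPS*, 2023.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- S. Wang and X. Zhang. When does self-consuming training match the clean PAC rate? arXiv:2612.20411, 2026.
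- M. Wu, A. Y. Yang and Q. Sun. Why self-training helps and hurts: Denoising vs. signal forgetting. arXiv:2602.14029, 2026.
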